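# Accuracy Analysis of the Gaussian Model of the $\ell_1$-RLS in the Long-Memory Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curves of the $\ell_1$-regularized recursive least-squares ($\ell_1$-RLS) algorithm are predicted with a model that treats the weight errors as Gaussian. We bound the error of this model for stationary, sufficiently exciting inputs, as the forgetting factor tends to one with the zero attractor kept at the scale of the noise. The errors on the zero taps are then not Gaussian. Nevertheless, if the inputs of the zero taps are uncorrelated with those of the active taps, the steady-state model is correct within a factor $\pi/2$ (1.96 dB) in every direction. This holds for every filter length, regularization strength and correlation within each group, and the factor is optimal. The same factor holds asymptotically for the steady-state mean-square deviation and excess mean-square error of all systems with a vanishing fraction of active taps, if an $\ell_1$ condition number of the input stays bounded. In both settings, the excess error is predicted within an absolute constant throughout the transient. Without these conditions, the model can be wrong by a factor proportional to the filter length.

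## I. Introduction

Adaptive filters with a zero attractor are a standard tool for identifying sparse echo paths and communication channels. Their parameters are usually chosen with analytical models of the mean-square deviation (MSD) and the excess mean-square error (EMSE). Since the attractor is nonlinear, the moment equations do not close, and these models must postulate a distribution for the weights.

The $\ell_1$-RLS algorithm was introduced in [2], [3]. A model that takes each pair of weight errors to be jointly Gaussian was proposed in [4] for the zero-attracting LMS. Gao *et al.* [1] combined it with the averaging approximations of [5] to obtain a transient model of the $\ell_1$-RLS, which they supported with simulations and a normality test. The $\ell_0$-RLS was analyzed under simplifying statistical assumptions in [6]. To our knowledge, no error bound is available for any of these models.

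The same closure appears in statistics. Applied to a Langevin diffusion, it is a gradient flow that converges to the Gaussian variational approximation [7]. This approximation is accurate for smooth, nearly Gaussian targets [8], and it recovers the covariance up to scale for elliptical targets [9], [10]. The laws that arise from the $\ell_1$-RLS are in general of neither kind. For related laws, Gaussian mixture representations have been used to bound fluctuations from above [11], [12].

In this paper, we determine how wrong the model of [1] can be. The main step is a two-sided matrix inequality, with no dependence on the dimension, between the covariance of an $\ell_1$-penalized Gaussian density and that of its best Gaussian fit (Lemma 2). We deduce the steady-state accuracy of the model (Theorem 1) and its transient accuracy (Theorem 2). Two examples show that the factor $\pi/2$ is optimal and that the restrictions on the input cannot simply be dropped (Theorem 3).

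*Notation:* We write $X\preceq X'$ if $X'-X$ is positive semidefinite, and $\|u\|_H^2=u^\top Hu$. The largest absolute column sum of $X$ is $\|X\|_{1\to1}$. The standard Gaussian density and distribution function are $\varphi$ and $\phi$. Throughout, $c=\sqrt{2/\pi}$.

## II. The Problem and the Gaussian Model

Consider the system $y_n=x_n^\top w^\star+z_n$, where $x_n\in\mathbb R^L$ has correlation matrix $R\succ0$. The noise is i.i.d. $\mathcal N(0,\sigma_z^2)$ and independent of the input. The vector $w^\star$ has $k$ nonzero (active) taps. Let $\mathcal Z$ be the set of its zero taps and $s=\operatorname{sgn}\{w^\star\}$.

With forgetting factor $\lambda=1-h$ and regularization parameter $\delta$, the $\ell_1$-RLS reads
$$\Phi_n=\lambda\Phi_{n-1}+x_nx_n^\top,\qquad w_n=w_{n-1}+\Phi_n^{-1}\big[(y_n-x_n^\top w_{n-1})x_n-\delta h\operatorname{sgn}\{w_{n-1}\}\big],$$
with deterministic $w_0$ and $\Phi_0\succ0$. As observed in [1], the error $\tilde w_n=w_n-w^\star$ satisfies
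$$\Phi_n\tilde w_n=\lambda\Phi_{n-1}\tilde w_{n-1}+z_nx_n-\delta h\operatorname{sgn}\{w^\star+\tilde w_{n-1}\}.\tag{1}$$
With $K_n=\mathbb E\{\tilde w_n\tilde w_n^\top\}$, the MSD is $\operatorname{tr}K_n$ and, following [1], the EMSE is $\operatorname{tr}\{RK_n\}$.

The *Gaussian model* of [1] propagates the first two moments of (1) after two substitutions. Each $\Phi_n$ is replaced by $\mathbb E\Phi_n$, and $\tilde w_{n-1}$ is replaced by a Gaussian vector with the currently predicted moments. We denote the predicted correlation matrix by $\hat K_n$. The problem is to compare $K_n$ with $\hat K_n$.

## III. Accuracy Analysis of the Gaussian Model

The following assumptions are in force throughout.

**A1:** The input is stationary and ergodic, with $\mathbb E\|x_n\|^8<\infty$.

**A2:** For some $N_0$, $\mathbb E\{\lambda_{\min}(\sum_{n=1}^{N_0}x_nx_n^\top)^{-8}\}<\infty$.

**A3:** $h\to0$ and $\delta=d\sigma_z/\sqrt{2h}$, where $d>0$ and all other data are fixed.

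Successive regressors need not be independent. A2 is an excitation condition of the type used in [13]. It holds for i.i.d. Gaussian regressors and for Gaussian tapped delay lines with spectral density bounded below, including the AR(1) input of [1] (Appendix A). A3 is the scaling in which the bias and the noise have the same order. The experiment of [1] has $d\approx0.083$, a weak attractor, whereas our bounds hold for every $d$. Any limit in $L$ is taken after $h\to0$.

### A. Long-Memory Behavior

Let $H=R/d^2$. Let $S(u)$ have entries $\operatorname{sgn}u_i$ on $\mathcal Z$ and zero elsewhere. Define
$$V(u)=\tfrac12\|u\|_H^2+s^\top u+\sum_{i\in\mathcal Z}|u_i|,\qquad F(\rho)=\int V\rho+\int\rho\log\rho .$$
The minimizer of $F$ over all densities is proportional to $e^{-V}$. We call its minimizer over Gaussian densities the *Gaussian fit* of $V$. For $\mathcal N(m,C)$, $F$ is a strictly convex, coercive function of $(m,C^{1/2})$, so the fit exists and is unique.

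For a Gaussian vector $\hat Y$, put
$$\Pi S(\hat Y)=\mathbb ES(\hat Y)+D(\hat Y-\mathbb E\hat Y).$$
Here $D$ is diagonal, with $D_{ii}$ equal to twice the density of $\hat Y_i$ at zero for $i\in\mathcal Z$, and zero otherwise. Gaussian integration by parts gives
$$\mathbb E\{X\,\Pi S(\hat Y)\}=\mathbb E\{X\,S(\hat Y)\}\quad\text{for every $X$ jointly Gaussian with }\hat Y.\tag{2}$$
The first-order conditions for the Gaussian fit are
$$Hm+s+\mathbb ES=0,\qquad C^{-1}=H+D.\tag{3}$$

With $B$ a standard Brownian motion, consider the following two processes, the second of which is Gaussian:
$$dY_t=-Y_t\,dt-H^{-1}\big(s+S(Y_t)\big)dt+\sqrt2H^{-1/2}dB_t,\qquad Y_0=0,\tag{4}$$
$$d\hat Y_t=-\hat Y_t\,dt-H^{-1}\big(s+\Pi S(\hat Y_t)\big)dt+\sqrt2H^{-1/2}dB_t,\qquad \hat Y_0=0.\tag{5}$$
Since $S$ is monotone, two solutions of (4) with the same $B$ and any initial values satisfy
$$\|Y_t-Y_t'\|_H\le e^{-t}\|Y_0-Y_0'\|_H.\tag{6}$$
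By (2), the same holds in root mean square for jointly Gaussian solutions of (5).

Equation (4) is a Langevin equation with invariant density proportional to $e^{-V}$. By (3), the Gaussian fit is invariant for (5). Let $Y_\infty$ and $\hat Y_\infty$ have these two laws. By (6), they are the limits of $Y_t$ and $\hat Y_t$ in the quadratic Wasserstein distance $\mathcal W$ associated with $\|\cdot\|_H$.

**Proposition 1.** *If $nh\to t\in(0,\infty]$, then $(2\delta/\sigma_z^2)\tilde w_n$ converges in law to $Y_t/(1-e^{-t})$, and*
$$\frac{4\delta^2}{\sigma_z^4}K_n\to K(t):=\frac{\mathbb E\{Y_tY_t^\top\}}{(1-e^{-t})^2},\qquad \frac{4\delta^2}{\sigma_z^4}\hat K_n\to\hat K(t):=\frac{\mathbb E\{\hat Y_t\hat Y_t^\top\}}{(1-e^{-t})^2}.$$

The proof, in Appendix A, follows the standard weak convergence method [14].

For $i\in\mathcal Z$, the density of $[Y_\infty]_i$ is $e^{-|u|}$ times a smooth positive function, so it has a corner at zero. The Gaussian assumption of [1] therefore fails on every zero tap, for every $d>0$. What remains is to measure the effect of this failure.

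### B. Mean Weight Error Behavior

We first separate the bias from the fluctuations. Let $u^\star$ minimize $V$, and put $b=-Hu^\star-s$. The optimality conditions say that $b$ is supported on $\mathcal Z$, where $|b_i|\le1$ and $b_iu_i^\star=|u_i^\star|$. Define
$$\xi^2=\sum_{i\in\mathcal Z}|b_i|\sqrt{[H^{-1}]_{ii}} .$$
This quantity measures how much of the bias on the active taps leaks into the zero taps.

We call the system *decoupled* if $R^{-1}s$ vanishes on $\mathcal Z$. This is equivalent to $\xi=0$ and does not depend on $d$. It holds whenever $R_{ij}=0$ for all $i\in\mathcal Z$, $j\notin\mathcal Z$, and in particular for white input or $w^\star=0$.

Let $Y^0,\hat Y^0$ solve (4), (5) with $s$ replaced by $0$ and $\mathcal Z$ unchanged. Their laws are symmetric about the origin.

**Lemma 1.** *We have $\mathcal W(Y_\infty,u^\star+Y^0_\infty)\le\xi$ and $\mathcal W(\hat Y_\infty,u^\star+\hat Y^0_\infty)\le\xi$.*

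*Proof.* Let $\Delta=Y-Y^0$ and $m=\mathbb EY=\mathbb E\Delta$. For $i\in\mathcal Z$, let
$$\gamma_i=\mathbb E\{(\operatorname{sgn}Y_i-\operatorname{sgn}Y_i^0)\Delta_i\}\ge0.$$
Since $-s=Hu^\star+b$,
$$\frac12\frac{d}{dt}\mathbb E\|\Delta\|_H^2=-\mathbb E\|\Delta\|_H^2+m^\top Hu^\star+\sum_{i\in\mathcal Z}(b_im_i-\gamma_i).\tag{7}$$
Because $\operatorname{sgn}Y_i^0$ has mean zero,
$$\gamma_i\ge\mathbb E|Y_i|-\mathbb E\{Y_i\operatorname{sgn}Y_i^0\}\ge|m_i|-\sqrt{\operatorname{Var}Y_i}.$$
Hence $b_im_i-\gamma_i\le|b_i|(|m_i|-\gamma_i)\le|b_i|\sqrt{\operatorname{Var}Y_i}$. The Brascamp–Lieb inequality gives $\operatorname{Cov}Y_\infty\preceq H^{-1}$. Therefore
$$\limsup_{t\to\infty}\mathbb E\|\Delta_t\|_H^2\le m_\infty^\top Hu^\star+\xi^2.$$
Stationarity gives $H(m_\infty-u^\star)=b-\mathbb ES(Y_\infty)$, so
$$(m_\infty-u^\star)^\top Hu^\star=\sum_{i\in\mathcal Z}\big(|u_i^\star|-u_i^\star\,\mathbb ES_i(Y_\infty)\big)\ge0.\tag{8}$$
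Expanding the square, we obtain $\limsup\mathbb E\|\Delta_t-u^\star\|_H^2\le\xi^2$, which proves the first bound.

For the model, (7) remains valid by (2). The covariance bound and (8) follow from (3), and the rest is unchanged. ∎

### C. Steady-State Mean-Square Error Behavior

The fluctuations are controlled by the following inequality.

**Lemma 2.** *Let $H\succ0$ and let $a_1,a_2,\dots$ be finitely many nonzero vectors. Let $\Sigma$ be the covariance of the density proportional to $e^{-V_0}$, where*
$$V_0(u)=\tfrac12\|u\|_H^2+\sum_i|a_i^\top u|,$$
*and let $C$ be the covariance of the Gaussian fit of $V_0$. Then*
$$\frac2\pi\,C\preceq\Sigma\preceq\frac\pi2\,C.$$

*Proof.* For $X\succ0$, define
$$T(X)=H+c\sum_i\frac{a_ia_i^\top}{(a_i^\top Xa_i)^{1/2}}.$$
The fit is centered, and its first-order condition is $C^{-1}=T(C)$. We shall use the contraction property familiar from Lewis weights [15]:
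$$X\preceq\Lambda X',\ \Lambda\ge1\quad\Longrightarrow\quad T(X')\preceq\sqrt\Lambda\,T(X).\tag{9}$$
Let $U$ have density proportional to $e^{-V_0}$. Denote by $p_i$, $\mu_i$ and $\sigma_i^2$ the density at zero, the mean and the second moment of $|a_i^\top U|$.

*Step 1: lower bound.* Let $\zeta=\nabla V_0(U)$. Integration by parts, with Lipschitz approximations of the sign, gives $\mathbb E\{\zeta U^\top\}=I$ and $\mathbb E\{\zeta\operatorname{sgn}(a_i^\top U)\}=p_ia_i$. Thus
$$J:=\mathbb E\{\zeta\zeta^\top\}=H+\sum_ip_ia_ia_i^\top .$$
Every scalar random variable $X$ satisfies the Cramér–Rao inequality $\mathbb E\{X\zeta\}^\top J^{-1}\mathbb E\{X\zeta\}\le\mathbb EX^2$. Taking $X=v^\top U$ and then $X=\operatorname{sgn}(a_i^\top U)$ yields
$$J^{-1}\preceq\Sigma,\qquad p_i^2\,a_i^\top J^{-1}a_i\le1.\tag{10}$$
Since $c<1$, it follows that $J\preceq c^{-1}T(J^{-1})$.

Let $\Lambda\ge1$ be minimal with $C\preceq\Lambda J^{-1}$. By (9), $J\preceq c^{-1}\sqrt\Lambda\,C^{-1}$, so $\Lambda\le\sqrt\Lambda/c$. Hence $c^2C\preceq J^{-1}\preceq\Sigma$.

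*Step 2: two mixture identities.* Let $\omega>0$ have the Lévy law, defined by $\mathbb Ee^{-\theta\omega}=e^{-\sqrt{2\theta}}$. Then $e^{-|x|}=\mathbb Ee^{-\omega x^2/2}$, which is the classical mixture representation [16]. Consequently $U$ is conditionally $\mathcal N(0,G)$, where
$$G=\Big(H+\sum_i\omega_ia_ia_i^\top\Big)^{-1}$$
and $(\omega_i)$ follows the product Lévy law reweighted by $(\det G)^{1/2}$. Put $g_i=a_i^\top Ga_i$ and $M_i=c/\sqrt{g_i}$. Then
$$\mathbb EG=\Sigma,\qquad\mathbb EM_i=p_i,\qquad\mathbb EM_i^{-1}=\mu_i/c^2.$$

The unweighted Lévy law satisfies the size-bias formula
$$\mathbb E\{\omega\,\psi(\omega)\}=\int_0^\infty\mathbb E\{\psi(\omega+\tau)\}\frac{d\tau}{\sqrt{2\pi\tau}}.$$
Indeed, both sides equal $e^{-\sqrt{2\theta}}/\sqrt{2\theta}$ when $\psi(\omega)=e^{-\theta\omega}$, and Laplace transforms determine measures.

Fix $v$, and put $f=Gv$ and $f_i=a_i^\top f$. Replacing $\omega_i$ by $\omega_i+\tau$ divides both $f_i$ and $\det G$ by $1+\tau g_i$. Under the reweighted law, the formula therefore gives
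$$\mathbb E\{\omega_if_i^{\,j}\}=\mathbb E\Big\{f_i^{\,j}\int_0^\infty(1+\tau g_i)^{-j-1/2}\frac{d\tau}{\sqrt{2\pi\tau}}\Big\},\qquad j=1,2.$$
All terms are integrable because $f_i^2\le g_i\,v^\top H^{-1}v$. Evaluating the beta integrals,
$$\mathbb E\{\omega_if_i\}=\mathbb E\{M_if_i\},\qquad\mathbb E\{\omega_if_i^2\}=\tfrac23\,\mathbb E\{M_if_i^2\}.\tag{11}$$

*Step 3: upper bound.* Let $\bar f=\mathbb Ef=\Sigma v$, $\bar f_i=a_i^\top\bar f$ and $q=\bar f^\top(\Sigma^{-1}-H)\bar f$. Multiply the identity
$$Hf+\sum_i\omega_if_ia_i=v$$
by $\bar f^\top$ and, separately, by $f^\top$, and take expectations. Using (11) and $\mathbb E\|f\|_H^2\ge\|\bar f\|_H^2$, we get
$$\sum_i\bar f_i\,\mathbb E\{M_if_i\}=q,\qquad\sum_i\mathbb E\{M_if_i^2\}\le\tfrac32q.\tag{12}$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\{M_i(3f_i+2\bar f_i)^2\}\ge\frac{25\bar f_i^2}{\mathbb EM_i^{-1}}=\frac{25c^2\bar f_i^2}{\mu_i}.$$
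By (12), the sum of the left-hand sides is at most $\frac{51}2q+4\sum_ip_i\bar f_i^2$. Therefore
$$51\,q\ge c^2\sum_i\Big(\frac{50}{\mu_i}-4\pi p_i\Big)\bar f_i^2 .$$

The variable $a_i^\top U$ is a mixture of centered Gaussians, and it is log-concave by Prékopa's theorem. Appendix B shows that these two properties imply
$$\frac{50}{\mu_i}-4\pi p_i\ge\frac{51}{\sigma_i}.\tag{13}$$
Since $\bar f$ is arbitrary, we conclude that
$$\Sigma^{-1}\succeq H+c^2\sum_i\frac{a_ia_i^\top}{\sigma_i}\succeq c\,T(\Sigma).$$
Let $\Lambda\ge1$ be minimal with $\Sigma\preceq\Lambda C$. By (9), $C^{-1}\preceq\sqrt\Lambda\,T(\Sigma)\preceq c^{-1}\sqrt\Lambda\,\Sigma^{-1}$. Hence $\Lambda\le c^{-2}=\pi/2$. ∎

*Remark.* Suppose the $a_i$ span the space, and let $H\to0$. Then $C$ tends to $\frac\pi2G_0$, where $G_0^{-1}=\sum_ia_ia_i^\top/\ell_i$ and $\ell_i=(a_i^\top G_0a_i)^{1/2}$ are the $\ell_1$ Lewis weights [15]. The covariance of the density proportional to $\exp(-\sum_i|a_i^\top u|)$ thus lies between $G_0$ and $\frac{\pi^2}4G_0$. In geometric terms, the Lewis and isotropic positions of every subspace of $\ell_1^m$ agree up to an absolute constant.

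**Theorem 1.** *The following hold for all $L$ and $d$.*

*(a) If the system is decoupled, then*
$$\frac2\pi\,\hat K(\infty)\preceq K(\infty)\preceq\frac\pi2\,\hat K(\infty).$$

*(b) For any system and $Q\in\{I,H\}$, let $E_Q=\operatorname{tr}\{QK(\infty)\}$ and $\hat E_Q=\operatorname{tr}\{Q\hat K(\infty)\}$. With $\xi_H=\xi$ and $\xi_I=\xi/\sqrt{\lambda_{\min}(H)}$,*
$$c\big(\hat E_Q^{1/2}-\xi_Q\big)-\xi_Q\ \le\ E_Q^{1/2}\ \le\ c^{-1}\big(\hat E_Q^{1/2}+\xi_Q\big)+\xi_Q.$$

*(c) Let $\kappa=\|R\|_{1\to1}/\lambda_{\min}(R)$ and $\varepsilon=\sqrt6\,\kappa^{5/4}(k/L)^{1/8}$. If $\varepsilon<1$, then the MSD ratio $E_I/\hat E_I$ and the EMSE ratio $E_H/\hat E_H$ lie in $[1/\Gamma,\Gamma]$, where*
$$\Gamma=\frac\pi2\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$

*Proof.* Apply Lemma 2 with the $a_i$ equal to the coordinate vectors of $\mathcal Z$. Then $\Sigma$ and $C$ are the covariances of $Y_\infty^0$ and $\hat Y_\infty^0$. The matrices $P=u^\star u^{\star\top}+\Sigma$ and $\hat P=u^\star u^{\star\top}+C$ satisfy $c^2\hat P\preceq P\preceq c^{-2}\hat P$.

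If $\xi=0$, Lemma 1 gives $K(\infty)=P$ and $\hat K(\infty)=\hat P$, which proves (a). In general, it gives
$$\big|E_Q^{1/2}-(\operatorname{tr}QP)^{1/2}\big|\le\xi_Q,\qquad\big|\hat E_Q^{1/2}-(\operatorname{tr}Q\hat P)^{1/2}\big|\le\xi_Q,\tag{14}$$
which proves (b).

For (c), let $\ell=\lambda_{\min}(H)$ and $x=\kappa\ell\ge\lambda_{\max}(H)$. The optimality of $u^\star$ gives
$$\|u^\star\|_H^2+\sum_{i\in\mathcal Z}|u_i^\star|=-s^\top u^\star\le\sqrt k\,\|u^\star\|.$$
Hence $\|u^\star\|\le\sqrt k/\ell$ and $\|u^\star\|_1\le2k/\ell$. It follows that $\|b\|_1\le\|Hu^\star\|_1\le2\kappa k$, so $\xi^2\le2\kappa k/\sqrt\ell$. Also, $\|u^\star\|\ge\|s+b\|/x\ge\sqrt k/x$.

By (10), $p_i^2\le J_{ii}=H_{ii}+p_i$. Thus $p_i\le1+x$ and $\Sigma\succeq J^{-1}\succeq I/(1+2x)$. The same bound holds for $C$, because $D_{ii}^2=c^2/C_{ii}\le H_{ii}+D_{ii}$. Both $\operatorname{tr}P$ and $\operatorname{tr}\hat P$ are therefore at least
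$$\frac k{x^2}+\frac L{1+2x}\ \ge\ \frac13\,k^{3/4}L^{1/4}x^{-3/2}.$$
For $x\ge1$, the second term alone gives this inequality. For $x\le1$, use the weighted geometric mean of the two terms.

Since $\operatorname{tr}HP\ge\ell\operatorname{tr}P$, we obtain $\xi_Q^2\le\varepsilon^2\operatorname{tr}QP$ for both choices of $Q$, and likewise for $\hat P$. Now (14) proves (c). ∎

For an AR(1) input with correlation factor $\rho$, we have $\kappa\le(1+|\rho|)^2/(1-|\rho|)^2$ for all $L$. Thus $\Gamma\to\pi/2$ as $k/L\to0$, uniformly in $d$ and in the positions and signs of the active taps. The rate in (c) is slow. For a given system one should use (b), where $\xi$ is computed from one noiseless LASSO problem.

### D. Transient Mean-Square Error Behavior

**Theorem 2.** *The following hold for all $L$, $d$ and $t>0$.*

*(a) Suppose that the system is decoupled and put $\Gamma=\pi/2$, or that $\varepsilon<1$ and take $\Gamma$ from Theorem 1(c). With $\eta=\min\{e^{-t},1/\sqrt2\}$,*
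$$\frac1{\Gamma_t}\le\frac{\operatorname{tr}\{RK(t)\}}{\operatorname{tr}\{R\hat K(t)\}}\le\Gamma_t,\qquad\Gamma_t=\Gamma\Big(\frac{1+\eta}{1-\eta}\Big)^2<34\,\Gamma.$$

*(b) If $R$ is diagonal, then $\frac2\pi\hat K(t)\preceq K(t)\preceq\frac4\pi\hat K(t)$ for every $w^\star$.*

*Proof of (a).* Let $r^2=\mathbb E\|Y_t\|_H^2$. Comparing $Y$ with a stationary solution in (6) gives $|r-E_H^{1/2}|\le e^{-t}E_H^{1/2}$, and likewise for the model. This proves the claim with $\eta=e^{-t}$.

For $\eta=1/\sqrt2$, we adapt the classical comparison of a gradient flow with its resolvent, due to Brézis in Hilbert spaces. Work in the coordinates $H^{1/2}u$, in which $V$ is 1-strongly convex and (4) is the standard Langevin equation. By [17], [18], $F$ is then 1-strongly convex along Wasserstein geodesics. Moreover, the laws $\rho_t$ of the solution have $F(\rho_t)$ nonincreasing and satisfy, for every $\nu$ and almost every $t$,
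$$\frac12\frac d{dt}\mathcal W^2(\rho_t,\nu)+\frac12\mathcal W^2(\rho_t,\nu)\le F(\nu)-F(\rho_t).\tag{15}$$

The same facts hold for the model within the geodesically convex class of Gaussian laws. This is the observation of [7], which we verify for our nonsmooth $V$. The law $\rho_t=\mathcal N(m,C)$ moves with the affine velocity $v(x)=-\Pi\nabla V(x)+C^{-1}(x-m)$, where $\Pi$ acts on the sign term. By (2), $\frac d{dt}F(\rho_t)=-\mathbb E\|v(X)\|^2$ for $X\sim\rho_t$. If $\Psi$ is the affine optimal map from $\rho_t$ to a Gaussian $\nu$, then (2) also gives
$$\frac12\frac d{dt}\mathcal W^2=\mathbb E\{v(X)^\top(X-\Psi X)\}=\mathbb E\{\nabla V(X)^\top(\Psi X-X)\}+\operatorname{tr}\{I-\nabla\Psi\}.$$
Strong convexity and $\operatorname{tr}\{I-\nabla\Psi\}\le-\log\det\nabla\Psi$ now yield (15).

Fix $t$ and put $\theta=e^t-1$. In either class of laws, let $\nu$ minimize $F(\rho)+\frac1{2\theta}\int\|x\|^2\rho$. Write $j^2=\int\|x\|^2\nu$ and $\mathcal W=\mathcal W(\rho_t,\nu)$. Integrating (15) from the point mass at zero gives
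$$e^t\mathcal W^2-j^2\le2\theta\,[F(\nu)-F(\rho_t)].$$
The functional minimized by $\nu$ is $(1+1/\theta)$-strongly convex, so
$$2\theta\,[F(\nu)-F(\rho_t)]\le r^2-j^2-e^t\mathcal W^2.$$
Hence $2e^t\mathcal W^2\le r^2$, and $|r-j|\le r/\sqrt2$ for both the algorithm and the model.

Finally, $\nu$ is the steady-state law for the parameter $d\sqrt{1-e^{-t}}$. Since $\Gamma$ does not depend on $d$, the two values of $j^2$ are within a factor $\Gamma$ of each other. This proves (a).

*Proof of (b).* The taps are independent, the means agree, and the active taps are modeled exactly. Consider a zero tap, with $a=1/H_{ii}$, true variance $q(t)$ and predicted variance $\hat q(t)$. Then
$$q'=2a(1-\mathbb E|Y_t|)-2q,\qquad\hat q'=2a(1-c\sqrt{\hat q})-2\hat q,\tag{16}$$
and in particular $c\sqrt{\hat q}\le1$.

By Tanaka's formula, Skorokhod's reflection lemma and time reversal, $|Y_t|$ has the law of $M=\max_{\tau\le t}Z_\tau$, where
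$$Z_\tau=\int_0^\tau e^{-r}\big(\sqrt{2a}\,dB_r-a\,dr\big).$$
After $Z$ reaches a level $x$ at time $\tau$, its increments are $e^{-\tau}$ times an independent copy of $Z$. Thus $\mathbb P(M>x+y)\le\mathbb P(M\ge x)\,\mathbb P(M>y)$. Integrating over $x,y>0$ gives $\frac12\mathbb EM^2\le(\mathbb EM)^2$, so
$$\sqrt{q/2}\le\mathbb E|Y_t|\le\sqrt q.$$

By (16), $q$ is a subsolution and $2c^2\hat q$ a supersolution of $y'=2a(1-\sqrt{y/2})-2y$. Similarly, $q$ is a supersolution and $c^2\hat q$ a subsolution of $y'=2a(1-\sqrt y)-2y$. Both right-hand sides decrease in $y$, and all these functions start at zero. Hence $c^2\hat q\le q\le2c^2\hat q$. ∎

## IV. Worst-Case Tests

We now test the bounds on explicit systems. All have $d=1$ and i.i.d. Gaussian regressors with covariance $R=H$.

**Theorem 3.**

*(a) There are decoupled systems whose MSD ratio $E_I/\hat E_I$ is arbitrarily close to $2/\pi$. For any fixed tolerance, one may take $k=1$, $\kappa$ fixed and $L\to\infty$. The worst-case steady-state MSD error over decoupled systems is therefore exactly $10\log_{10}(\pi/2)\approx1.96$ dB.*

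*(b) There are systems with $k=1$ and $L\to\infty$ for which $\hat E_H$ stays bounded while $E_H\ge c_0L$, with $c_0>0$ constant. This order is the worst possible, since $E_H/\hat E_H\le2L/k$ for every system with $k\ge1$.*

In these units, the unregularized RLS has EMSE $L$, and an RLS that knows the active taps has EMSE $k$. In (b), the model thus predicts the order of the oracle error while the true error has the order of the plain RLS error.

*Proof of (a).* On $\mathbb R^{N+1}$, consider the potential
$$\sum_{j=1}^N\frac{|x_j+y|+|x_j-y|}2=\sum_{j=1}^N\max\{|x_j|,|y|\}.$$
The true density of $y$ is proportional to $[(1+|y|)e^{-|y|}]^N$. By Laplace's method, $N\,\mathbb Ey^2\to1$.

By symmetry, the Gaussian fit is centered and diagonal. Its variances $\alpha^2$ for $x_j$ and $\beta^2$ for $y$ minimize $Nc\sqrt{\alpha^2+\beta^2}-N\log\alpha-\log\beta$. This gives $\beta^2=\frac\pi2(N+1)/N^2$. The variance ratio for $y$ therefore tends to $2/\pi$.

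To turn this into an MSD ratio, map $(x,y)$ to the vector $u$ consisting of $M$ copies of each $(x_j\pm y)/(2M)$ and one entry $\epsilon y$. Then
$$\|u\|_1=\sum_j\max\{|x_j|,|y|\}+\epsilon|y|,\qquad\|u\|^2=\epsilon^2y^2+\frac1{2M}\sum_j(x_j^2+y^2).$$
Take $w^\star=0$. Let $H$ have eigenvalue $\tau$ on the range of this map and $1/\tau$ on its orthogonal complement.

Write the orthogonal component as $\sqrt\tau g$. As $\tau\to0$, the potential converges to $\|u\|_1+\|g\|^2/2$, with $u$ in the range. The true moments converge by dominated convergence. The Gaussian fits converge because their convex objectives converge pointwise to an objective with a unique minimizer. Next let $M\to\infty$, then $\epsilon\to0$ (using the same continuity), and finally $N\to\infty$. The MSD ratio tends to $2/\pi$.

For the second assertion, fix one such system, take many uncorrelated copies of it, and add one uncorrelated active tap.

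*Proof of (b).* For $0<\beta<1$, the scalar potential $|u|-\beta u$ has true mean $m(\beta)=2\beta/(1-\beta^2)$. The first-order conditions show that its Gaussian fit has mean $\hat m(\beta)=z/(2\varphi(z))$, where $2\phi(z)-1=\beta$.

The ratio $\hat m/m$ tends to $\pi/4$ as $\beta\to0$ and to $1$ as $\beta\to1$. Choose $\beta',\beta''$ with different ratios. For even $N$, let half of the pairs $(\beta_i,v_i)$ equal $(\beta',1/\hat m(\beta'))$ and the other half equal $(\beta'',-1/\hat m(\beta''))$. Then
$$\sum_iv_i\hat m(\beta_i)=0,\qquad\frac1N\sum_iv_im(\beta_i)=\mu\ne0.$$

Write the taps as $(u_0,u)\in\mathbb R\times\mathbb R^N$, with tap $0$ the only active one and $w_0^\star>0$. Define $H$ by the quadratic form $\chi^2+A(u)$, where
$$\chi=u_0+\sum_i\beta_iu_i,\qquad A(u)=\tau\|u\|^2+\frac{(v^\top u)^2}N,\qquad0<\tau\le\frac1N.$$
Then
$$V=\tfrac12\chi^2+\chi+\sum_i(|u_i|-\beta_iu_i)+\tfrac12A(u).$$
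Under both laws, $\chi$ is $\mathcal N(-1,1)$, so the EMSE is $2+\mathbb EA$.

Without the term $A/2$, the Gaussian fit is a product law, under which $\mathbb EA=O(1)$ because $v^\top u$ has mean zero. Adding a penalty to an objective cannot increase the value of that penalty at the minimizer. Hence $\hat E_H=O(1)$.

For the true law, first take $\tau=0$. Under the product law, Cramér's theorem gives a large deviation principle for $v^\top u/N$, with a convex rate function $\mathcal I$ that vanishes only at $\mu$. By Varadhan's lemma, after reweighting by $e^{-A/2}$ this variable concentrates at the minimizer of $\mathcal I(x)+x^2/2$. That minimizer is nonzero, since $\mathcal I(0)>0$ and $\mathcal I(\theta\mu)\le(1-\theta)\mathcal I(0)$ for $0<\theta<1$. Thus $\mathbb EA$ is at least a constant times $N$. By dominated convergence, this persists for sufficiently small $\tau>0$.

It remains to prove the general upper bound. Integration by parts gives $\mathbb E\{(Y_\infty-u^\star)^\top\nabla V(Y_\infty)\}=L$. By strong convexity, $\mathbb E\|Y_\infty-u^\star\|_H^2\le L$, so $E_H\le2\|u^\star\|_H^2+2L$. For the fit $\mathcal N(m,C)$, (8) gives $\|m\|_H\ge\|u^\star\|_H$. Also, (3) gives $D_{ii}C_{ii}\le1$, and hence $\operatorname{tr}HC=L-\operatorname{tr}DC\ge k$. Thus $\hat E_H\ge\|u^\star\|_H^2+k$. ∎

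## V. Conclusion

The Gaussian model of the $\ell_1$-RLS was analyzed in the long-memory limit. Although its distributional assumption fails, its worst-case steady-state error is exactly 1.96 dB for decoupled systems. The same bound holds asymptotically for sparse systems with bounded $\kappa$, and no dimension-free bound holds for all systems and inputs. The transient constant for correlated inputs is not claimed to be sharp, and no convergence rate in $1-\lambda$ was derived. We do not know whether the upper constant in Lemma 2 can be lowered to $4/\pi$, its value for the scalar Laplace law.

## Appendix A: Proof of Proposition 1

*Scaling.* Let $\alpha=2\delta h/\sigma_z^2$ and $Y^h_n=\alpha R^{-1}\Phi_n\tilde w_n$. Then (1) becomes
$$Y^h_n=(1-h)Y^h_{n-1}-hH^{-1}\operatorname{sgn}\{w_{n-1}\}+\alpha R^{-1}x_nz_n.\tag{17}$$
The last term has covariance $2hH^{-1}$, and $Y_0^h\to0$. Moreover,
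$$U_n:=(2\delta/\sigma_z^2)\tilde w_n=(h\Phi_n)^{-1}RY_n^h.\tag{18}$$

*Moment bounds.* By (17), $Y_n^h$ is the sum of a uniformly bounded vector and a noise term. Given the input, the latter is centered Gaussian, with covariance of norm $O(h\sum_i\lambda^{2(n-i)}\|x_i\|^2)$. Thus $\mathbb E\|Y_n^h\|^8$ is bounded uniformly in $n$ and $h$.

For $nh\ge t_0$, with $t_0\le1$, split the last $\lfloor t_0/h\rfloor$ samples into blocks of length $N_0$. Then $\lambda_{\min}(h\Phi_n)$ is at least a constant times the average of the smallest eigenvalues of the block sums. By A2 and Jensen's inequality, $\mathbb E\|(h\Phi_n)^{-1}\|^8$ is bounded. Hence $\mathbb E\|U_n\|^4$ is bounded, and it suffices to prove convergence in law.

*The algorithm.* The ergodic theorem and summation by parts give $h\Phi_{\lfloor t/h\rfloor}\to(1-e^{-t})R$, locally uniformly. By the functional central limit theorem for stationary ergodic martingale differences, the accumulated noise in (17) converges to $\sqrt2H^{-1/2}B$. The accumulated sign term has uniformly bounded slopes. The processes are therefore jointly tight.

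Consider a limit point. By (18), for almost every $t>0$, the derivative of its accumulated sign vector equals $s_i$ on the active taps. On a zero tap it lies in $[-1,1]$, and it equals $\operatorname{sgn}Y_i$ wherever $Y_i\ne0$. The limit thus solves (4) with the sign read as a subdifferential. Estimate (6) holds pathwise for such solutions, so the limit is the unique strong solution of (4).

If $nh\to\infty$, apply the same argument on the window $[n-T/h,n]$. By stationarity, $h\Phi\to R$ uniformly on this window, in probability. The initial values have bounded second moments. By (6), every limit point of $Y_n^h$ is within $O(e^{-T})$ of $Y_T$ in $\mathcal W$. Now let $T\to\infty$.

*The model.* Apply the same scaling, with $h\,\mathbb E\Phi_n=(1-\lambda^n)R+h\lambda^n\Phi_0$. The root mean square $r_n$ of the scaled vector satisfies $r_n^2\le(\lambda r_{n-1}+O(h))^2+O(h)$. Its mean and covariance are thus bounded and have increments $O(h)$, so they have Lipschitz limit points $(m,C)$.

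The Cauchy–Schwarz inequality in the covariance recursion gives
$$C_{ii}'\ge2[H^{-1}]_{ii}-2C_{ii}-O(\sqrt{C_{ii}}).$$
Hence $C_{ii}(t)$ is at least a constant times $\min\{t,1\}$. The Gaussian expectations involving signs are therefore continuous at the limit for $t>0$, and
$$m'=-m-H^{-1}(s+\mathbb ES),\qquad C'=2H^{-1}-2C-H^{-1}DC-CDH^{-1}.$$
Since $D=O(t^{-1/2})$ near zero, the linear stochastic equation with these coefficients is well posed. Its solution has moments $(m,C)$, so it solves (5). Uniqueness follows from the mean-square form of (6). The case $nh\to\infty$ follows by the same window argument. ∎

*Verification of A2.* A stationary Gaussian signal with spectral density bounded below is the sum of white Gaussian noise and an independent remainder. Let $X$ have rows $x_L^\top,x_{2L}^\top,\dots,x_{NL}^\top$. Given the remainder, its entries are independent Gaussians with a common variance. Now $\operatorname{tr}\{(X^\top X)^{-1}\}$ is the sum of the inverse squared distances from each column to the span of the others. Each squared distance stochastically dominates a multiple of a $\chi^2_{N-L+1}$ variable. Thus A2 holds with $N_0=NL$ for $N\ge L+16$. The same argument applies to i.i.d. Gaussian regressors.

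## Appendix B: Proof of Inequality (13)

Let $p$ be the density of $|a_i^\top U|$, with mean $\mu$ and second moment $\sigma^2$. The function $\log p(x)$ is concave. The function $\log p(\sqrt x)$ is convex, since $p(\sqrt x)$ is a mixture of exponentials. With the scale-free quantities $r=p(0)\mu$ and $\varrho=\sigma/\mu$, we must show that
$$\varrho\,(50-4\pi r)\ge51.\tag{19}$$

The mixture representation and Jensen's inequality give $\varrho\ge\sqrt{\pi/2}>1.253$. By log-concavity, $p(x)-p(0)e^{-p(0)x}$ is first nonnegative and then nonpositive. Its integral is zero, so $r\le1$.

For $a>0$, let $p_a$ be the density proportional to $e^{-x}$ on $[0,a^2]$ and to $e^{-(x^2+a^4)/(2a^2)}$ beyond. Denote its two scale-free quantities by $r_a$ and $\varrho_a$. We claim that
$$r\ge r_a\quad\Longrightarrow\quad\varrho\ge\varrho_a.\tag{20}$$

To see this, rescale $p$ to have the same mean as $p_a$. Then $\log(p/p_a)$ is nonnegative at zero, concave on $[0,a^2]$, and convex as a function of $x^2$ beyond. Unless $p=p_a$, the set $\{p<p_a\}$ is therefore an interval, with endpoints $x_1<x_2$. Equality of the masses and means excludes $x_2=\infty$. Thus
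$$\int(x-x_1)(x-x_2)(p-p_a)\,dx\ge0.$$
This integral is the difference of the second moments, which proves (20).

Put $m_a=a(1-\phi(a))/\varphi(a)$. The unnormalized moments of $p_a$ of orders $0,1,2$ are
$$I_0=1-e^{-a^2}(1-m_a),\qquad I_1=1-e^{-a^2},\qquad I_2=2-e^{-a^2}(2+2a^2-a^2m_a).$$
We have $r_a=I_1/I_0^2$ and $\varrho_a=\sqrt{I_0I_2}/I_1$. Evaluating these expressions gives the bounds below. The first row is the general bound on $\varrho$. In the last column, $r^+$ is the bound on $r_a$ from the next row, or $1$ for the last row.

| $a$ | $m_a\approx$ | $r_a\le$ | $\varrho_a\ge$ | $\varrho_a(50-4\pi r^+)\ge$ |
|---|---|---|---|---|
| – | – | – | 1.253 | 51.06 |
| 0.65 | 0.51893 | 0.736 | 1.268 | 51.05 |
| 0.80 | 0.58505 | 0.775 | 1.278 | 51.01 |
| 0.90 | 0.62256 | 0.802 | 1.287 | 51.02 |
| 0.98 | 0.64938 | 0.824 | 1.295 | 51.03 |
| 1.05 | 0.67079 | 0.843 | 1.302 | 51.02 |
| 1.12 | 0.69048 | 0.860 | 1.309 | 51.007 |
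| 1.19 | 0.70862 | 0.878 | 1.317 | 51.05 |
| 1.26 | 0.72535 | 0.894 | 1.325 | 51.04 |
| 1.35 | 0.74500 | 0.913 | 1.335 | 51.13 |
| 1.45 | 0.76466 | 0.931 | 1.346 | 51.06 |
| 1.65 | 0.79820 | 0.960 | 1.367 | 51.17 |

Choose the last row with $r_a\le r$, or the first row if there is none. Then $r\le r^+$, and $\varrho$ is at least the value in that row. The last column proves (19). ∎
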